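\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\diag}{diag}

\title{How Many Passes Does an SVD Update Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In online matrix completion one holds the truncated Singular Value Decomposition (SVD) of an $n\times n$ matrix $A$ and needs that of $A+U$, where the known update $U$ has a rank $s$ too large for classical updating formulae. We ask how many passes over the matrix can be saved by studying $A$ before $U$ arrives. The answer is that the dimension $n$ is replaced by $s$, and that nothing more is gained. We give an algorithm which stores a few random combinations of the leading $k+s$ singular vectors of $A$. After an update of moderate norm it finds a rank-$k$ approximation with relative spectral error $\epsilon$ in $O(\epsilon^{-1/2}\ln(s/\epsilon))$ passes, whatever the dimension and without a spectral gap. For high-rank updates a lower bound against all randomised methods matches it, leading constant included: with $L$ passes of $b$ vectors and an update of relative norm $\eta$, the minimax error is asymptotically $\min\{2\eta,\ \ln^2(s/b)/(8L^2)\}$.
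\end{abstract}

\maketitle

\section{Introduction}

Many algorithms for matrix completion spend most of their time on truncated SVDs of matrices which differ little from one another. Soft Impute \cite{MHT} is a typical case. Each iteration applies the shrinkage operator $S_\lambda$, which replaces every singular value $\sigma$ by $\max(\sigma-\lambda,0)$, and the matrix changes again whenever new entries are observed. Dhanjal, Cl\'emen\c{c}on and Gaudel \cite{DCG} pointed out that these changes usually have high rank, which puts them beyond the reach of the usual updating methods. They proposed to run the randomised SVD of \cite{HMT} with the test matrix $[Q\ \hat\Omega]$, where $Q$ holds the old right singular vectors and $\hat\Omega$ is Gaussian, and reported large savings on film ratings.

Their proposal raises a question which we have not found in the literature. Suppose that we may study the old matrix at length, and are then told the update exactly. How many further passes are needed, and what should we have kept? Methods which start afresh need about $\epsilon^{-1/2}\ln n$ passes for relative error $\epsilon$ \cite{MM,TW}, and this is optimal \cite{BN}. That lower bound says nothing about a method which has already seen a nearby matrix.

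Here we answer the question. We keep a small random sample from the leading $k+s$ singular directions of the old matrix, in addition to $Q$, and draw the fresh test vectors from the row space of the update. The number of passes then depends on $\ln s$ and not on $\ln n$, although only $O(k+\ln(1/\epsilon))$ vectors are stored. We also prove that no method does better. In particular, with fewer than about $\ln(s/b)/(4\sqrt\eta)$ passes, no method has a worst-case error appreciably smaller than that of ignoring the update.

Section \ref{sec:model} reviews earlier work and fixes the model. Section \ref{sec:alg} contains the algorithm and the main theorems, and Section \ref{sec:online} applies them to the online setting. We conclude in Section \ref{sec:conc}. The longer proofs are in the appendices.

\section{SVD Updating}\label{sec:model}

Throughout, $A$ and $U$ are real $n\times n$ matrices (rectangular ones can be padded with zeros) and $B=A+U$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_i$ for the $i$th largest singular value, and $T_L$ for the Chebyshev polynomial of degree $L$. The \emph{error} of an approximation $\hat B$ is
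\[
\|B-\hat B\|/\sigma_{k+1}(B)-1 .
\]

The methods of Zha and Simon \cite{ZS} and Brand \cite{Br} decompose $A_k+U$, where $A_k$ is the old truncated SVD. They need a basis for the whole range of $U$ and disregard $A-A_k$. The update can be compressed by Lanczos steps \cite{VS} or by random sampling \cite{YTD}, and the search space can be enlarged using resolvents \cite{Ka}. Krylov spaces started from the update also serve to update matrix functions \cite{BKS}. More recently, subspace recycling has been analysed within singular value thresholding \cite{BBPP}, and a top eigenvector has been maintained under rank-one decrements \cite{AS}. To our knowledge, none of these works gives a gap-free relative error bound in which the number of passes is independent of $n$ and the block width is independent of $s$.

Lower bounds for a single unknown matrix appear in \cite{SER,BN,Zh}. For traces, reusing queries to earlier matrices is known to give a polynomial saving \cite{DM,GKS}. We shall see that for the SVD the saving is confined to a logarithm.

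\subsection{The Pass Model}

In one \emph{pass} a method submits two blocks $X,Y$ of at most $b$ columns and receives $AX$ and $A^TY$. An \emph{$(L_0,L,b)$-method}, with $b\ge k$, is given the leading $k$ singular values and vectors of $A$, together with $\sigma_{k+1}(A)$. It makes $L_0$ preparatory passes and is then shown every entry of $U$. After $L$ further passes it returns a matrix $\hat B$ of rank at most $b$. It may be adaptive and randomised, its memory is unlimited, and all other computation is free and exact. The pair $(A,U)$ does not depend on its random choices. Once $U$ is known, passes over $A$ and over $B$ are equivalent.

\section{Updating from a Stored Sample}\label{sec:alg}

The algorithm rests on a dichotomy. A leading right singular vector $x$ of $B$ either has $Ux$ appreciably different from zero, or is stretched almost as much by $A$ as by $B$. In the first case it is correlated with the row space of $U$. In the second it is correlated with the leading $k+s$ singular vectors of $A$, since $\sigma_{k+s+1}(A)\le\sigma_{k+1}(B)$. A random vector from these two spaces should therefore have overlap about $s^{-1/2}$ with $x$, up to powers of $\epsilon$, in place of the usual $n^{-1/2}$.

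Algorithm \ref{alg:prep} samples the second space without computing a basis for it, using a polynomial step function as in \cite{FMMS}. It takes a matrix $Q$ with $k$ orthonormal columns, a bound $\nu\ge\|A(I-QQ^T)\|$ and a tolerance $\gamma\le1/2$. The old singular vectors with $\nu=\sigma_{k+1}(A)$ are one choice. For each threshold $\mu\in[\nu/8,(1+\gamma)\nu]$ it uses an even polynomial $f_\mu$ of degree $O(\gamma^{-1}\ln n)$, constructed in Appendix \ref{app:upper}, such that
\begin{equation}\label{eq:filter}
0\le f_\mu\le1\text{ on }[0,\nu],\quad f_\mu\le 1/n\text{ on }[0,\mu],\quad f_\mu\ge1/2\text{ on }[(1+\gamma)\mu,\nu].
\end{equation}

\begin{algorithm}[ht]
\caption{Preparation}\label{alg:prep}
\begin{algorithmic}[1]
\REQUIRE $A$, $Q$, $\nu$, rank bound $s$, sample size $p$, tolerance $\gamma$
\STATE Set $A'=A(I-QQ^T)$ and draw a standard Gaussian $G_1\in\mathbb R^{n\times p}$
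\STATE Let $\mathcal M$ consist of $\nu(1+\gamma)^i/8$, $i=0,1,\dots$, up to the first value $\ge\nu$
\STATE For each $\mu\in\mathcal M$ form $\Phi_\mu G_1$, where $\Phi_\mu=f_\mu\big((A'^TA')^{1/2}\big)$
\RETURN $W=\Phi_\mu G_1$ for the smallest $\mu\in\mathcal M$ with $\|\Phi_\mu G_1\|\le\sqrt s+3\sqrt p$
\end{algorithmic}
\end{algorithm}

All the blocks $\Phi_\mu G_1$ are combinations of the same sequence $(A'^TA')^iG_1$, so the preparation takes $O(\gamma^{-1}\ln n)$ passes. Only $Q$ and $W$ are kept. Algorithm \ref{alg:upd} is block Krylov iteration \cite{MM} from a new test matrix. It makes $2q+1$ passes of at most $k+2p$ columns.

\begin{algorithm}[ht]
\caption{Update}\label{alg:upd}
\begin{algorithmic}[1]
\REQUIRE $B$, $U$, stored blocks $Q$ and $W$, depth $q$
\STATE Draw a standard Gaussian $G_2\in\mathbb R^{n\times p}$ and set $\Omega=[\,Q\ \ W\ \ U^TG_2\,]$
\STATE Let $\Pi$ project onto the span $\mathcal K$ of $\Omega,(B^TB)\Omega,\dots,(B^TB)^q\Omega$
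\STATE Let $\hat Q$ hold $k$ leading right singular vectors of $B\Pi$, chosen in $\mathcal K$
\RETURN $\hat B=B\hat Q\hat Q^T$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

For comparison, we first recall what is known when one starts afresh.

\begin{theorem}[{\cite[Section 2.4]{TW}}]
Block Krylov iteration with $b\ge k+2$ Gaussian vectors and $L\ge3$ multiplications gives an untruncated approximation $\hat B$ with
\[
\ln\frac{\mathbb E\|B-\hat B\|^2}{\sigma_{k+1}(B)^2}\le\frac1{4(L-2)^2}\ln^2\Big(4+\frac{4k}{b-k-1}\sum_{i>k}\frac{\sigma_i(B)^2}{\sigma_{k+1}(B)^2}\Big).
\]
\end{theorem}

For a flat spectrum the sum is of order $n$, and the bound on the error is then about $\ln^2(n/b)/(8L^2)$. Our first result removes the dependence on $n$.

\begin{theorem}\label{thm:upper}
Let $0<\gamma\le\epsilon\le1/2$, $\kappa\ge1$, $p\ge16k$ and $\sigma=\sigma_{k+1}(B)>0$. Suppose that $\|A(I-QQ^T)\|\le\nu\le8\sigma$ and $\|U\|\le\kappa\nu$, and that either $\rank U\le s$ or $\|U\|_F\le\gamma\sigma\sqrt s$. If
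\[
2q\ \ge\ \frac{\ln\big(4000\,\kappa\,\gamma^{-3}(1+\sqrt{s/p})\big)}{\arccosh(1+\epsilon)},
\]
then with probability at least $1-6\gamma^{-1}e^{-p/32}$ Algorithms \ref{alg:prep} and \ref{alg:upd} return a matrix of rank at most $k$ such that
\[
\|B-\hat B\|\le(1+\epsilon)(1+\gamma)^5\sigma ,
\]
and $\|S_\lambda(\hat B)-S_\lambda(B)\|_F\le3\sqrt k\,\gamma\lambda$ for all $\lambda\ge(1+\epsilon)(1+\gamma)^4\sigma$.
\end{theorem}

The proof is in Appendix \ref{app:upper}. With $\gamma=\epsilon$ and $\kappa$ bounded, the theorem gives error $O(\epsilon)$ in $O(\epsilon^{-1/2}\ln(s/\epsilon))$ passes. The Frobenius alternative admits updates of full rank, and the last inequality controls the quantity which Soft Impute uses. The next theorem, proved in Appendix \ref{app:lower}, shows that $\ln s$ cannot be avoided.

\begin{theorem}\label{thm:lower}
Let $\epsilon,\alpha\in(0,1/2]$, $L\ge1$ and $s\le n$, and suppose that
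\begin{equation}\label{eq:size}
\frac sb\ \ge\ \frac{1100\,(L_0+L+1)L^2}{\alpha^3\epsilon}\;T_L\Big(\frac1{1-\epsilon}\Big)^2 .
\end{equation}
There is a distribution on symmetric pairs $(A,U)$, with $\sigma_{k+1}(A)=1$, $\|U\|=\epsilon/2$ and $U$ supported on an $s\times s$ block, on which every $(L_0,L,b)$-method has error at least $(1-2\alpha)\epsilon$ with probability at least $0.9$.
\end{theorem}

In this distribution the vector to be found lies in a large eigenspace of $A$ and also in a large eigenspace of $U$. Neither matrix singles it out on its own, which is why preparation does not help. Notice that $L$ enters \eqref{eq:size} exponentially and $L_0$ only linearly.

The two theorems determine the minimax error. Let $e^*$ be the infimum of those $e$ for which some $(L_0,L,b)$-method has error at most $e$, with probability at least $1/2$, on each pair with $\rank U\le s$, $\sigma_{k+1}(A)>0$ and $\|U\|\le\eta\,\sigma_{k+1}(A)$.

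\begin{theorem}\label{thm:minimax}
There is an absolute constant $C$ with the following property. Let the parameters vary so that $s\le n$, $s/b\to\infty$, $\eta\to0$ and $\ln(L_0L/\eta)=o(\ln(s/b))$, while $L\ge1$, $L_0\ge CL^2\ln n$ and $b\ge C(k+\ln L)$. Then
\[
e^*=(1+o(1))\,\min\Big\{2\eta,\ \frac{\ln^2(s/b)}{8L^2}\Big\}.
\]
\end{theorem}

\begin{proof}
Write $r=s/b$ and $e_0=\ln^2r/(8L^2)$. Fix $\alpha\in(0,1/2)$, and recall that $\arccosh(1+t)\sim\sqrt{2t}$ as $t\to0$.

By Weyl's inequality, returning $A_k$ gives error at most $2\eta/(1-\eta)$. If $e_0<2\eta$, then $L/\ln r\to\infty$, and we apply Theorem \ref{thm:upper} with
\[
\nu=\sigma_{k+1}(A),\quad\kappa=1,\quad\gamma=L^{-2},\quad\epsilon=(1+\alpha)e_0,\quad p=\lfloor(b-k)/2\rfloor .
\]
The number of passes required is $(1+o(1))\ln r/\sqrt{8\epsilon}=(1+o(1))L/\sqrt{1+\alpha}$, which is eventually below $L$. For $C$ large the preparation fits into $L_0$ passes and the failure probability is below $1/2$. Since $\gamma=o(\epsilon)$, the error is at most $(1+\alpha+o(1))e_0$.

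Conversely, take $\epsilon=(1-\alpha)\min\{2\eta,e_0\}$. Then
\[
\ln T_L\big(1/(1-\epsilon)\big)^2\le(1+o(1))L\sqrt{8\epsilon}\le(\sqrt{1-\alpha}+o(1))\ln r,
\]
and the other factors on the right of \eqref{eq:size} are $r^{o(1)}$. So Theorem \ref{thm:lower} eventually applies and gives $e^*\ge(1-2\alpha)\epsilon$. Finally let $\alpha\to0$.
\end{proof}

\section{Consequences for Online Computation}\label{sec:online}

\subsection{Sequences of Matrices}

The preparation costs more than one fresh SVD, but the same $W$ serves many updates. Spreading its cost over a sequence turns $\ln n$ into $\ln s+\ln\ln n+\ln(1/\epsilon)$.

\begin{corollary}
Let $A_0,A_1,\dots$ be fixed in advance and $\epsilon\le1/2$. Suppose that, for a known $\nu$, each $A_t$ has $\nu/8\le\sigma_{k+1}(A_t)\le\nu/2$, and each difference $A_t-A_{t-1}$ is given and has rank at most $s$ and norm at most $\nu$. After $O(\epsilon^{-1}\ln n)$ initial passes, one can return rank-$k$ approximations of the $A_t$, each having error at most $\epsilon$ with probability at least $0.9$, in
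\[
O\big(\epsilon^{-1/2}\ln(s\ln n/\epsilon)\big)
\]
amortised passes per step, with blocks of $O(k+\ln(1/\epsilon))$ columns.
\end{corollary}

\begin{proof}
Let $J=\lceil\epsilon^{-1}\ln n\rceil$. Every $J$ steps, compute $Q$ with $\|A_t(I-QQ^T)\|\le2\sigma_{k+1}(A_t)\le\nu$. Subspace iteration does this in $O(\ln n)$ passes with probability $0.99$ \cite[Theorem 1]{MM}. Then run Algorithm \ref{alg:prep} with rank bound $Js$ and $\gamma=\epsilon/30$. Together these cost $O(1)$ amortised passes. Over the next $J$ steps the accumulated update has rank at most $Js$ and norm at most $J\nu$. Apply Theorem \ref{thm:upper} to it with $\kappa=J$ and accuracy $\epsilon/2$, noting that $(1+\epsilon/2)(1+\epsilon/30)^5\le1+\epsilon$.
\end{proof}

\subsection{Keeping Only the Truncated SVD}

The scheme of \cite{DCG} retains only the truncated SVD, which corresponds to $L_0=0$. The following consequence of the proof of Theorem \ref{thm:lower} shows that the worst case then depends on $n$, even for an update of rank one. It is a static lower bound in disguise, of the kind proved in \cite{BN}.

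\begin{corollary}\label{cor:noprep}
Suppose that \eqref{eq:size} holds with $(s,L_0,L)$ replaced by $(n,0,L_0+L)$. Then there is a distribution on pairs with $\rank U=1$ and $\|U\|\le2\epsilon\,\sigma_{k+1}(A)$ on which every $(L_0,L,b)$-method has error at least $(1-2\alpha)\epsilon$ with probability at least $0.9$.
\end{corollary}

The $\ln n$ passes must therefore be paid at some point. Algorithm \ref{alg:prep} allows them to be paid once, before the updates are known.

\subsection{Sparse Updates}

An update with $z$ nonzero entries has rank at most $z$, and the update in Theorem \ref{thm:lower} has at most $s^2$ nonzero entries. In the regime of Theorem \ref{thm:minimax}, and for $\epsilon<2\eta$, the worst-case number of passes for $z$ changed entries thus lies between $\ln(\sqrt z/b)/\sqrt{8\epsilon}$ and $\ln(z/b)/\sqrt{8\epsilon}$ to leading order.

\section{Conclusions}\label{sec:conc}

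We have determined how much advance knowledge of a matrix is worth when its truncated SVD must be updated. It replaces the dimension by the rank of the update in the pass count. This saving is obtained by storing a random sample from a singular subspace which is too large to store itself.

Several questions remain. The bounds are sharp only when $s/b$ is large compared with every power of $1/\epsilon$, and they concern passes in exact arithmetic, not running time. We do not know whether a diagonal update of rank $s$ is as hard as a dense one. Theorem \ref{thm:upper} also requires $U$ to be independent of the stored sample. It thus covers changes in the data, but not the feedback between inner iterations of Soft Impute which reuse one sample.

\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We begin with the published results that are needed.

\begin{lemma}[{\cite[Propositions 10.1 and 10.3]{HMT}, \cite[Theorem II.13]{DS}}]\label{lem:gauss}
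Let $G$ be a standard Gaussian $j\times p$ matrix, $M$ a fixed matrix with $j$ columns, and $t>0$. Each of the following holds with probability at least $1-e^{-t^2/2}$, the second provided that $j\le p$:
\[
\|MG\|\le\|M\|_F+\|M\|(\sqrt p+t),\qquad\sigma_j(G)\ge\sqrt p-\sqrt j-t .
\]
\end{lemma}

\begin{lemma}[{\cite[Lemma 25]{GSLW}}]
For $\delta,\xi\in(0,1/2)$ there is a polynomial $g$ of degree $O(\delta^{-1}\ln(1/\xi))$ with $|g|\le1$ on $[-1,1]$ and $|g(t)-\operatorname{sign}t|\le\xi$ for $\delta\le|t|\le1$.
\end{lemma}

\begin{lemma}[\cite{MHT}]\label{lem:shrink}
For all $X,Y$ we have $\|S_\lambda(X)-S_\lambda(Y)\|_F\le\|X-Y\|_F$.
\end{lemma}

Taking $\delta=\gamma/256$ and $\xi=1/(3n)$, the polynomial
\[
f_\mu(x)=\frac12+\frac12\,g\Big(\frac{x^2-(1+\gamma)\mu^2}{4\nu^2}\Big)
\]
satisfies \eqref{eq:filter}.

Put $\rho=(1+\gamma)^4\sigma$. Let $\Sigma$, $P$ and $V$ hold the singular values of $B$ exceeding $\rho$ and their left and right singular vectors. There are $j\le k$ of them. The next lemma makes the dichotomy of Section \ref{sec:alg} precise.

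\begin{lemma}\label{lem:key}
Let $\mu\in\mathcal M$ satisfy $\mu\le(1+\gamma)^2\sigma$, and put $F_\mu=[\,Q\ \ \Phi_\mu\ \ U^T/(\kappa\nu)\,]$. Then $\|F_\mu^Tx\|\ge\gamma\|x\|/(32\kappa)$ for every $x$ in the range of $V$.
\end{lemma}

\begin{proof}
Let $x=Vc$ be a unit vector and $y=P\Sigma^{-1}c$. Then $B^Ty=x$ and $\|y\|\le1/\rho$. Since $\nu/\rho\le8$, we have $\|A^Ty\|=\|x-U^Ty\|\le9\kappa$.

Let $E$ project onto the right singular vectors of $A'$ with singular value above $(1+\gamma)\mu$. Then $\|A'(I-E)\|\le\rho/(1+\gamma)$, and \eqref{eq:filter} gives $\|Ex\|\le2\|\Phi_\mu x\|$. As $B=A'+AQQ^T+U$,
\begin{align*}
1=\langle y,Bx\rangle&=\langle y,A'(I-E)x\rangle+\langle y,A'Ex\rangle+\langle A^Ty,QQ^Tx\rangle+\langle y,Ux\rangle\\
&\le\frac1{1+\gamma}+16\|\Phi_\mu x\|+9\kappa\|Q^Tx\|+8\kappa\frac{\|Ux\|}{\kappa\nu}.
\end{align*}
By Cauchy--Schwarz the last three terms sum to at most $21\kappa\|F_\mu^Tx\|$. The claim follows because $\gamma/(1+\gamma)\ge2\gamma/3$.
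\end{proof}

We deduce that the test matrix is well aligned with $V$.

\begin{lemma}\label{lem:align}
Let $\Gamma=512\kappa(1+\sqrt{s/p})/\gamma$. With probability at least $1-6\gamma^{-1}e^{-p/32}$, every $z$ orthogonal to the columns of $\Omega$ satisfies $\|V^Tz\|\le\Gamma\|(I-VV^T)z\|$.
\end{lemma}

\begin{proof}
Either hypothesis on $U$ gives $\sigma_{s+1}(U)\le\gamma\sigma$. Either also gives $\|U\|_F\le\kappa\nu\sqrt s$, since $\sigma\le\|B(I-QQ^T)\|\le2\kappa\nu$. By Weyl's inequality,
\[
\sigma_{k+s+1}(A')\le\sigma_{k+s+1}(A)\le(1+\gamma)\sigma .
\]
Let $\mu_*$ be the smallest element of $\mathcal M$ which is at least $\sigma_{k+s+1}(A')$. Since $\nu/8\le\sigma$, we have $\mu_*\le(1+\gamma)^2\sigma$. By \eqref{eq:filter}, $\|\Phi_{\mu_*}\|\le1$ and $\|\Phi_{\mu_*}\|_F^2\le k+s+1$.

Draw an auxiliary standard Gaussian $G_0\in\mathbb R^{k\times p}$. By Lemma \ref{lem:gauss} with $t=\sqrt p$, outside an event of probability $3e^{-p/2}$,
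\[
\|QG_0\|\le3\sqrt p,\quad\|\Phi_{\mu_*}G_1\|\le\sqrt s+3\sqrt p,\quad\|U^TG_2\|/(\kappa\nu)\le\sqrt s+2\sqrt p .
\]
Algorithm \ref{alg:prep} then selects some $\mu\le\mu_*$. Define $\Omega_\mu=QG_0+\Phi_\mu G_1+U^TG_2/(\kappa\nu)$. For the selected $\mu$, this matrix has its range inside that of $\Omega$, and its norm is at most $8(\sqrt s+\sqrt p)$.

We may assume $j\ge1$. For each fixed $\mu\le\mu_*$, the matrix $V^T\Omega_\mu$ is distributed as $(V^TF_\mu F_\mu^TV)^{1/2}G$ with $G$ a standard Gaussian $j\times p$ matrix. Lemma \ref{lem:key} and Lemma \ref{lem:gauss} with $t=\sqrt p/4$ give
\[
\sigma_j(V^T\Omega_\mu)\ge\gamma\sqrt p/(64\kappa)
\]
with probability at least $1-e^{-p/32}$. As $|\mathcal M|\le4/\gamma$, a union bound covers the selected $\mu$, and the total failure probability is as stated. Finally, $\Omega_\mu^Tz=0$ can be written as $(V^T\Omega_\mu)^TV^Tz=-\Omega_\mu^T(I-VV^T)z$, and the two bounds on $\Omega_\mu$ give the result.
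\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Work on the event of Lemma \ref{lem:align}, and rescale so that $(1+\epsilon)\rho=1$. Let $\Sigma_+,P_+,V_+$ be the parts of $\Sigma,P,V$ with singular values above $1$. For every $z$,
\begin{equation}\label{eq:split}
\|Bz\|^2\le\|z\|^2+\|\Sigma_+V_+^Tz\|^2 .
\end{equation}

\emph{The Krylov space.} The matrix $H=T_{2q}\big((B^TB)^{1/2}/\rho\big)$ is a polynomial of degree $q$ in $B^TB$, and it has norm at most $1$ on the orthogonal complement of $V$. If $z\perp\mathcal K$, then $Hz$ is orthogonal to $\Omega$, so
\[
\|T_{2q}(\Sigma/\rho)V^Tz\|\le\Gamma\|z\| .
\]
The function $T_{2q}(h)/h^2$ increases for $h\ge1$, and $T_{2q}(1+\epsilon)\ge\frac12e^{2q\arccosh(1+\epsilon)}$. The choice of $q$ therefore gives
\begin{equation}\label{eq:krylov}
\|(I-\Pi)V_+\Sigma_+^2\|\le\Gamma/T_{2q}(1+\epsilon)\le\gamma^2/3 .
\end{equation}
Together with \eqref{eq:split}, this implies $\|B(I-\Pi)\|\le2$.

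\emph{Truncation to rank $k$.} Let $R=\Pi-\hat Q\hat Q^T$. Then $RB^TB\hat Q=0$ and $\|BR\|=\sigma_{k+1}(B\Pi)\le\sigma\le1/(1+\epsilon)$. Hence
\[
RV_+\Sigma_+^2=RB^TBV_+=(RB^TBR)\,RV_++RB^TB(I-\Pi)V_+ .
\]
Since $\Sigma_+\succeq I$, the first term on the right has norm at most $(1+\epsilon)^{-2}\|RV_+\Sigma_+^2\|$. By \eqref{eq:krylov} the second has norm at most $2\gamma^2/3$. As $1-(1+\epsilon)^{-2}\ge\epsilon\ge\gamma$, we obtain $\|RV_+\Sigma_+^2\|\le2\gamma/3$. Adding \eqref{eq:krylov},
\begin{equation}\label{eq:trunc}
\|(I-\hat Q\hat Q^T)V_+\Sigma_+^2\|\le\gamma .
\end{equation}
Now \eqref{eq:split} shows that $D=B-\hat B=B(I-\hat Q\hat Q^T)$ has norm at most $\sqrt{1+\gamma^2}\le1+\gamma$. This is the first assertion.

\emph{Shrinkage.} By \eqref{eq:trunc}, $\|P_+^TD\|\le\gamma$ and $\|DV_+\|\le2\gamma$. So the matrix $D_0=(I-P_+P_+^T)D(I-V_+V_+^T)$ satisfies $\|D-D_0\|_F\le3\sqrt k\,\gamma$. Moreover,
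\[
B-D_0=P_+\Sigma_+V_+^T+(I-P_+P_+^T)B\hat Q\hat Q^T(I-V_+V_+^T).
\]
The last term has norm at most $1$, and its row and column spaces are orthogonal to $V_+$ and $P_+$ respectively. Thus $S_\lambda(B-D_0)=S_\lambda(B)$ for $\lambda\ge1$. Applying Lemma \ref{lem:shrink} to $\hat B=B-D$ and $B-D_0$ gives the second assertion.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

From \cite{BN} we borrow the use of Chebyshev nodes with high multiplicity. From \cite{CDLLN} we borrow the reduction of adaptive queries to Gaussian ones, which we prove in the form needed here. The new ingredients are a pair of noncommuting matrices which hides a common eigenvector, and Lemma \ref{lem:poly}, whose bound does not depend on the length of the preparation.

Put
\[
\tau=T_L\Big(\frac1{1-\epsilon}\Big),\qquad N=2b(L_0+L+1),\qquad d=\Big\lceil\frac{128LN\tau^2}{\alpha^3\epsilon}\Big\rceil,
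\]
and $\lambda_j=(1-\epsilon)\cos(j\pi/L)$ for $0\le j\le L$. In $\mathbb R^2$ let $a(\lambda)=\diag(1,\lambda)$ and $u=(\sqrt{1-\alpha^2},\alpha)^T$. In dimension $1+2(L+1)d$ define
\[
\Lambda=1\oplus\bigoplus_{j=0}^L a(\lambda_j)\otimes I_d,\qquad\Pi_0=0\oplus\bigoplus_{j=0}^Luu^T\otimes I_d .
\]
For a uniformly random orthogonal matrix $O$, set
\[
A_c=O^T\Lambda O,\qquad\Pi=O^T\Pi_0O,\qquad U_c=\epsilon(I/2-\Pi),\qquad B_c=A_c+U_c .
\]

Let $v$ be the image under $O^T$ of the first coordinate vector. Then $B_cv=(1+\epsilon/2)v$. The other eigenvalues of $B_c$ are those of the blocks $a(\lambda_j)+\epsilon(I/2-uu^T)$. We have $-(1-\epsilon)I\preceq a(\lambda_j)\preceq I-\epsilon e_2e_2^T$ and $e_2e_2^T+uu^T\succeq(1-\alpha)I$. Hence
\begin{equation}\label{eq:gap}
\sigma_2(B_c)\le1-\epsilon/2+\alpha\epsilon .
\end{equation}

We first consider a method which makes $L_0$ passes over $A_c$, is shown $U_c$, makes $L$ more passes and returns $\hat B_c$ of rank at most $b$. Let $\mathcal P$ be the linear span of the monomials $w(x,y)\,x^i$ in two noncommuting variables, where $i\ge0$ is arbitrary and $w$ is a word containing at most $L$ letters $x$.

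\begin{lemma}\label{lem:lift}
The experiment can be coupled with independent standard Gaussian vectors $g_1,\dots,g_N$ so that $O$ maps the row space of $\hat B_c$ into
\[
\mathcal S=\Big\{\sum_{i=1}^Np_i(\Lambda,\Pi_0)g_i:\ p_i\in\mathcal P\Big\}.
\]
\end{lemma}

\begin{proof}
Fix the random choices of the method. We generate $O$ gradually, keeping a subspace $\mathcal W$ on which $O^T$ has been revealed, and we write $\mathcal V=O^T\mathcal W$. Each revelation confines $O$ to a coset of a closed subgroup, so its conditional law remains uniform over the orthogonal matrices consistent with the history.

Consider a preparatory query $z$, and let $z'$ be its component orthogonal to $\mathcal V$. Then $Oz'$ is uniform on the sphere of radius $\|z'\|$ in $\mathcal W^\perp$. Generate it by projecting a new Gaussian vector onto $\mathcal W^\perp$ and rescaling, and add it to $\mathcal W$. Next add $\Lambda Oz$ to $\mathcal W$ and reveal its image under $O^T$, which is the answer $A_cz$. Throughout the preparation, $\mathcal W$ stays in the span of the vectors $\Lambda^lg_i$, $l\ge0$.

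Showing $U_c$ amounts to revealing $\Pi$. Since $O^T\Pi_0=\Pi O^T$, the map $O^T$ is now known on $\mathcal W+\Pi_0\mathcal W$. We replace $\mathcal W$ by this space, now and after every later enlargement. The unrevealed part of $O$ then consists of two independent uniform isometries,
\[
\mathcal V^\perp\cap\operatorname{range}\Pi\to\mathcal W^\perp\cap\operatorname{range}\Pi_0,\qquad\mathcal V^\perp\cap\ker\Pi\to\mathcal W^\perp\cap\ker\Pi_0 .
\]
For a query $z$, generate the images of $\Pi z'$ and $(I-\Pi)z'$ by rescaling the projections of one new Gaussian vector $g$ onto the two target spaces. These projections are independent, and they lie in $\mathcal W+\operatorname{span}(g,\Pi_0g)$.

All queries of a pass are chosen before any is answered. We may therefore generate $Oz$ for all of them first, and only then adjoin the vectors $\Lambda Oz$. Each pass thus adds at most one letter $x$ to the words $w$. Finally, treat a basis of the row space of $\hat B_c$ as queries which receive no answer. At most $N$ Gaussian vectors have been used, each independent of all that preceded it.
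\end{proof}

\begin{lemma}\label{lem:poly}
Every $p\in\mathcal P$ satisfies $|p(1,0)|\le(\tau/\alpha)\max_j\|p(a(\lambda_j),uu^T)\|$.
\end{lemma}

\begin{proof}
Let $u_\perp=(\alpha,-\sqrt{1-\alpha^2})^T$ and $h(\lambda)=u_\perp^T\,p(a(\lambda),uu^T)\,e_1$. Since $a(\lambda)^ie_1=e_1$, the polynomial $h$ has degree at most $L$. At $\lambda=1$ we have $a(1)=I$, so a monomial contributes $0$ if it contains $y$ and $u_\perp^Te_1=\alpha$ otherwise. Hence $h(1)=\alpha\,p(1,0)$.

The Lagrange basis polynomials for the nodes $\lambda_j$ take values of sign $(-1)^j$ at $1$, and $T_L(\lambda_j/(1-\epsilon))=(-1)^j$. Their absolute values at $1$ therefore sum to $\tau$. This gives $|h(1)|\le\tau\max_j|h(\lambda_j)|$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:core}
With probability at least $0.9$, $\|B_c-\hat B_c\|\ge1+\epsilon/2-\alpha\epsilon$.
\end{lemma}

\begin{proof}
Write $g_i$ as a first coordinate $\beta_i$ followed by a $2(L+1)\times d$ matrix $G_i$, and stack the $G_i$ into a $2(L+1)N\times d$ matrix $G$. By Lemma \ref{lem:gauss} with $t=3$, with probability at least $0.9$ we have $\|\beta\|\le4\sqrt N$ and $\sigma_{\min}(G)\ge\sqrt d/2$.

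Take $z=\sum_ip_i(\Lambda,\Pi_0)g_i\in\mathcal S$, and put
\[
M_i=\bigoplus_jp_i(a(\lambda_j),uu^T),\qquad M=[M_1\ \cdots\ M_N].
\]
The coordinates of $z$ after the first form the matrix $MG$, so $\|z\|\ge\|M\|_F\sqrt d/2$. The first coordinate is $\sum_ip_i(1,0)\beta_i$. By Lemma \ref{lem:poly} its absolute value is at most $4\sqrt N(\tau/\alpha)\|M\|_F$. By Lemma \ref{lem:lift}, the projection of $v$ onto the row space of $\hat B_c$ therefore has squared norm at most
\[
\frac{64N\tau^2}{\alpha^2d}\le\frac{\alpha\epsilon}2 .
\]
Let $v'$ be the component of $v$ orthogonal to that row space. Then $\hat B_cv'=0$, and so
\[
\|B_c-\hat B_c\|\ge v^TB_cv'=(1+\epsilon/2)\|v'\|^2\ge(1+\epsilon/2)(1-\alpha\epsilon/2)\ge1+\epsilon/2-\alpha\epsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Condition \eqref{eq:size} implies $k+1+2(L+1)d\le s$. Take
\[
A=(1+\alpha\epsilon)I_k\oplus A_c\oplus0,\qquad U=(-\epsilon/2)I_k\oplus U_c\oplus0 .
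\]
The leading $k$ singular values and vectors of $A$, and $\sigma_{k+1}(A)=1$, do not depend on $O$. A method for $(A,U)$ thus yields a method for $(A_c,U_c)$ which returns the middle block $\hat B_c$ of $\hat B$, and $\|B-\hat B\|\ge\|B_c-\hat B_c\|$. By \eqref{eq:gap}, $\sigma_{k+1}(B)\le1-\epsilon/2+\alpha\epsilon\le1$. Lemma \ref{lem:core} now gives error at least $(1-2\alpha)\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:noprep}]
Construct $B_c$ with $(0,L_0+L)$ in place of $(L_0,L)$. Take $A=2I_{k-1}\oplus(1+\epsilon)\oplus B_c\oplus0$, and let $U$ subtract $2\epsilon$ from the $k$th diagonal entry. Then $U$, the leading $k$ singular values and vectors of $A$, and $\sigma_{k+1}(A)=1+\epsilon/2$ do not depend on $O$. All $L_0+L$ passes can be simulated by passes over $A_c$ made after $U_c$ is shown, so Lemma \ref{lem:core} applies. By \eqref{eq:gap}, $\sigma_{k+1}(B)\le1-\epsilon/2+\alpha\epsilon$, and we conclude as before.
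\end{proof}

\end{document}
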